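# Meeting the Budget Through Collapse: Limits of Terminal Pricing in a Regenerative Commons

Claude

*Autonomous unpublished manuscript*

## Abstract

A depletion budget should protect a shared resource from agents that pursue their own rewards. Tupayachi, Li, and Das (2026) enforce such a budget through a shared price on terminal stock, and certify feasibility and approximate equilibrium. We determine how much protection this price gives by solving their Gordon–Schaefer game, with $n\ge2$ harvesters who can each take a $1/n$ share of the stock. At every price there is exactly one symmetric subgame-perfect equilibrium. It fishes only on the first date and follows the lowest stock path compatible with its terminal stock. At any fixed positive depletion, the stock falls to a level exponentially small in the horizon. The terminal stock nevertheless equals that of the team optimum at the same price, so the price controller cannot distinguish the two. At their parameters and a 10% budget, the equilibrium leaves less than 1.4 millionths of carrying capacity. Exponential collapse also occurs in every monotone pure Markov-perfect equilibrium of the two-harvester game, under a growth condition that those parameters satisfy. It occurs in every exact Nash equilibrium once arbitrarily small growth noise, stock shocks, and inequity aversion are added. Finally, for symmetric subgame-perfect equilibria, we find the exact harvest that a given number of announced stock assessments can guarantee, and show that one assessment on a hidden random date recovers the team optimum.

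## 1 Introduction

A regulator who cannot watch individual harvesters can still measure the resource they share. Tupayachi et al. (2026) build a learning framework on one such measurement, the stock left at the end of an episode. A shared price on terminal depletion defines an unconstrained game, an oracle returns an equilibrium of that game, and the price is adjusted toward a depletion budget. For a team, they prove feasibility and near-optimal harvest. For self-interested agents, they bound the budget excess and the gain from deviating. They note that the terminal measurement does not control the stock within an episode, and they give no harvest guarantee for the game. We ask whether equilibrium behavior supplies either missing guarantee.

It supplies neither, already in their own fishery. With growth rate $r<1$ and horizon $H$, the unique symmetric subgame-perfect equilibrium at depletion $\varepsilon$ leaves at most a fraction $(1+r)^{-H}/\varepsilon$ of the stock on the first date. Nobody fishes again, and the remnant regrows just in time to be measured. Total harvest is at most the initial stock, while the harvest of a feasible team grows linearly with the effective horizon.

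The cause is preemption. Suppose that fishing will take place tomorrow. A unit spared today grows to at most $1+r$ units, which are caught tomorrow and divided among $n$ harvesters. It adds nothing to the terminal stock and returns less than one unit to the harvester who spared it, so it is taken today. Every catch thus moves to the first date. The price only determines the size of the remnant.

The controller cannot see this failure. At every price, the equilibrium and the team optimum end with exactly the same stock. The projected price update therefore produces identical price and cost records in the two modes. For small step sizes, its feasibility and equilibrium errors tend to zero while the stock collapses in every episode.

We then remove the symmetry assumption in two ways. In the original two-harvester game with sufficiently slow growth, we cover all monotone pure Markov-perfect equilibria. In arbitrarily small perturbations of the fishery, we cover all exact Nash equilibria, so that no choice of exact oracle helps. Our last two results identify, for symmetric subgame-perfect equilibria, what additional measurements can recover.

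### 1.1 Related work and position

The closest work is Tupayachi et al. (2026), which extends the policy-sequence method of Das et al. (2025). Our results are consistent with its theorems and limit how far they can be strengthened. We know of no earlier determination of the equilibria of its priced game.

Overfishing without regulation is classical (Gordon, 1954; Clark, 1980; Levhari and Mirman, 1980), and its severity depends on what harvesters observe (Amir and Nannerup, 2006). Our threshold rules are game versions of the constant-escapement policies of Reed (1979). Backward unraveling through preemption is familiar from Rosenthal (1981) and appears in the recent common-resource game of Seven (2026). McDermott et al. (2019) report preemptive fishing ahead of a marine reserve. In our setting, preemption survives a price that successfully enforces the conservation target, and it leaves the measured outcome unchanged.

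Charging every agent for an aggregate outcome goes back to Holmström (1982) and Segerson (1988). Xepapadeas (1992) gives a dynamic version with ongoing measurement, and Lazear (2006) compares announced with hidden monitoring. Our hidden assessment applies these ideas and identifies the smallest intermediate prices that implement the team path. Salizzoni et al. (2026) sustain cooperation in a finite-horizon commons with terminal rewards financed by refundable deposits. In our model, a concave terminal payment based on the stock alone cannot do so in symmetric equilibrium.

Three proof ideas are borrowed. Theorem 2 adds the harvesters' incentive constraints as in Holmström (1982), for monotone strategies of the kind studied by Amir (1996). Theorem 3 uses Neyman's (1997) argument for concave potential games. It combines that argument with backward induction under full-support monitoring, as in Mailath et al. (2002).

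## 2 The Priced Fishery and Its Equilibrium Concepts

We measure biomass in units of carrying capacity. There are $n\ge2$ harvesters, and the initial stock is $x_0=1$. On dates $t=0,\dots,H-1$, they simultaneously choose catches $h_{i,t}\in[0,x_t/n]$. The stock left after fishing, called the *escapement*, and the next stock are

$$y_t=x_t-\sum_i h_{i,t},\qquad x_{t+1}=f(y_t),\qquad f(y)=f_r(y)=y+ry(1-y),$$

where $0<r<1$. For a discount factor $0<\gamma\le1$, put

$$J_i=\mathbb E\sum_{t<H}\gamma^t h_{i,t},\qquad J_\Sigma=\sum_iJ_i,\qquad C=\mathbb E[1-x_H],\qquad \beta=\gamma(1+r).$$

Note that $\beta<2\le n$. The environment of Tupayachi et al. is the case $n=2$, $r=0.3$, $H=60$, $\gamma=0.99$. We call it the *benchmark fishery*.

At terminal price $\lambda\ge0$, harvester $i$ maximizes $J_i-\lambda C$, and a team maximizes $J_\Sigma-\lambda C$. Given a budget $\varepsilon\in(0,1)$, their method executes a solution $\pi^k$ at price $\lambda_k$ and updates

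$$\lambda_{k+1}=[\lambda_k+\eta(C(\pi^k)-\varepsilon)]_+. \tag{1}$$

They call $\pi^0,\dots,\pi^{M-1}$ an *$(\alpha,\delta)$-average-epoch constrained Nash profile* if two conditions hold. Its average depletion is at most $\varepsilon+\alpha$. No harvester gains more than $\delta$ on average from a unilateral deviation sequence whose average depletion is at most $\varepsilon$.

**Definition 1 (Equilibrium concepts).** A *symmetric equilibrium* is a subgame-perfect equilibrium in which, after every history, all harvesters draw their catches independently from the same distribution. It may be mixed and history-dependent. A *monotone equilibrium* is a pure subgame-perfect equilibrium in which catches depend only on the date and current stock, and in which each catch and the escapement are nondecreasing in that stock. It may be asymmetric.

To study additional measurements, we allow a *schedule* $P=(P_1,\dots,P_H)$ of bounded upper semicontinuous functions on $[0,1]$. Each harvester then maximizes $J_i+\mathbb E\sum_tP_t(x_t)$. Date $t$ is *assessed* if $P_t$ is not constant. A schedule is *concave* if every $P_t$ is Lipschitz, concave, and nondecreasing. It is *linear* if $P_t(x)=p_tx$ with $p_t\ge0$. Up to a constant, the terminal price is the linear schedule with $p_H=\lambda$ and all other coefficients zero.

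## 3 Equilibrium Collapse Under a Terminal Price

A terminal measurement gives one automatic guarantee. Fishing cannot raise the stock, so every path satisfies $y_t\ge f^{-(H-t)}(x_H)$, where powers of $f$ denote iterates. The equilibrium attains this bound on every date.

**Theorem 1 (Collapse with the team's terminal stock).** *At every terminal price $\lambda\ge0$ there is exactly one symmetric equilibrium. It is pure and depends only on the date and current stock. Let $C(\lambda)$ be its depletion.*

*(a) On its path, nobody fishes after date $0$. Hence $J_\Sigma\le1$ and $y_t=f^{-(H-t)}(1-C(\lambda))$. If $C(\lambda)>0$, then*

$$y_t\le\frac{1-C(\lambda)}{C(\lambda)}\,(1+r)^{t-H}\qquad(0\le t<H). \tag{2}$$

*(b) Every optimal team policy at price $\lambda$ has terminal stock $1-C(\lambda)$ almost surely.*

Appendix B.1 gives the proof.

The equilibrium uses only information contained in the observation of Tupayachi et al. It is an exact Nash equilibrium, so it meets their oracle's accuracy requirement at every tolerance. By part (b), any controller that reads only terminal stocks receives the same feedback from this oracle as from an exact team oracle.

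For comparison, let $L\ge1$ be the least integer with $(1+r)^L\ge(1-\varepsilon)/\varepsilon$, and suppose $H\ge L$. The *half-stock plan* keeps the escapement at $1/2$ through date $H-L$ and then abstains. By Lemma 1 it meets the budget. Its stock never falls below $1/2$, and its harvest is

$$\frac12+\frac r4\sum_{t=1}^{H-L}\gamma^t. \tag{3}$$

For fixed $r$ and $\varepsilon$, this is of order $\min\{H,(1-\gamma)^{-1}\}$.

**Corollary 1 (Vanishing errors with collapse in every episode).** *There is $\eta_0>0$, depending on the fishery, with the following property. Run (1) with $\lambda_0=0$, $0<\eta\le\eta_0$, and the equilibria of Theorem 1. The prices converge to a price $\lambda^\star$ with $C(\lambda^\star)=\varepsilon$. The first $M$ policies form an $(\alpha_M,\delta_M)$-average-epoch constrained Nash profile with $\alpha_M,\delta_M\to0$. In every episode,*

$$y_0\le\frac{1-\varepsilon}{\varepsilon}(1+r)^{-H}\qquad\text{and}\qquad J_\Sigma\le1.$$

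*Repeating the equilibrium at $\lambda^\star$ gives a $(0,0)$ profile with the same bounds.*

Appendix B.2 gives the proof.

The failure therefore persists with exact solutions and convergent prices. We next show that it does not depend on equal division of the catch. An asymmetric equilibrium can let harvesters take turns, rewarding restraint today with a larger share tomorrow. When growth is slow and strategies are monotone, this only postpones the collapse.

**Theorem 2 (Asymmetric equilibria).** *Let $n=2$ and $\beta<4/3$. At any terminal price, every monotone equilibrium has $J_\Sigma\le1/(1-r)$. If its depletion $C$ is positive, then*

$$\min_{t<H}y_t\le\left[\frac{1-C}{C}(1+r)^{-H}\right]^{1-\log_2(1+r)}. \tag{4}$$

Appendix B.3 gives the proof. The benchmark fishery has $\beta=1.287$, so the theorem applies to it.

To cover every Nash equilibrium, we introduce a *perturbed fishery*. Each of its three changes may be arbitrarily small.

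1. The growth rate is drawn independently on each date from a density on $[r_-,r_+]\subset(0,1)$.
2. Independently on each date, with probability $\xi\in(0,1)$, a shock replaces the next stock by a uniform draw from $[0,1]$.
3. Each stage reward is reduced by $\kappa\sum_j(h_{j,t}-\bar h_t)^2$, where $\kappa>0$ and $\bar h_t$ is the mean catch. This is a form of inequity aversion.

As in the experiments of Tupayachi et al., harvesters observe stocks and their own catches, but not the catches of others. A strategy is a sequence of measurable maps $h_{i,t}=\sigma_{i,t}(\omega_i,x_0,\dots,x_t)$. The private random signals $\omega_i$ are independent of nature and may be correlated with one another.

**Theorem 3 (Every Nash equilibrium).** *In the perturbed fishery, at every terminal price, a Nash equilibrium exists and all Nash equilibria induce the same law of stocks and catches. Under this law,*

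$$J_\Sigma\le\frac{r_+}{r_-}+H\xi,\qquad\text{and}\qquad y_0\le\frac{(1+r_-)^{-H}}{C-H\xi}\quad\text{if }C>H\xi. \tag{5}$$

*The same holds when the strategies are all randomized policies on the observation $(x_t,t,h_{i,t-1})$.*

Appendix B.4 gives the proof.

No symmetry or perfection is assumed here. When harvesters share one policy, the obstruction extends from the Lagrangian method to the solution concept itself.

**Corollary 2 (Constrained equilibria, however computed).** *Consider the perturbed fishery with independent uniform private signals, history-dependent strategies, and $\varepsilon>H\xi$. Take any $(0,0)$-average-epoch constrained Nash profile in which, in each epoch, all harvesters use the same strategy. Then every epoch satisfies (5) with $\varepsilon$ in place of $C$.*

Appendix B.5 gives the proof.

## 4 Stock Assessments and Their Guarantees

We return to the deterministic fishery and allow the regulator $m$ announced assessments before date $H$, with possibly nonlinear penalties. Let $Y_m(\varepsilon)$ be the largest discounted harvest of a path that has $x_H\ge1-\varepsilon$ and a positive catch on at most $m$ of the dates $1,\dots,H-1$. The maximum exists by compactness, and $Y_m(\varepsilon)\le m+1$.

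**Theorem 4 (Exact value of announced assessments).**

*(a) Every schedule has a pure symmetric equilibrium whose path has positive catch only on date $0$ and on assessed dates.*

*(b) Some concave schedule with at most $m$ assessed dates before $H$ has a unique symmetric equilibrium, which meets the budget and harvests $Y_m(\varepsilon)$.*

Appendix B.6 gives the proof.

Thus $Y_m(\varepsilon)$ is exactly the harvest that $m$ announced assessments can guarantee, together with feasibility, across all symmetric equilibria. Each assessment secures at most one more fishing date, however severe its penalty. For fixed $r$ and $\varepsilon$, a fixed fraction of the team harvest requires a number of assessments linear in the effective horizon.

Concealing the date changes the answer. Suppose the regulator measures the stock once, on an independent random date $T$ that is disclosed only after the episode, and charges each harvester $\Lambda(1-x_T)$. In expectation this is the linear schedule $p_t=\Lambda\Pr(T=t)$, and every linear schedule arises in this way.

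Fix an optimal team path at the price $\lambda^\star$ of Corollary 1. By Theorem 1(b) its depletion is $\varepsilon$, so it maximizes harvest among all average-feasible policy sequences. Let $\mathcal T$ be its set of fishing dates in $\{1,\dots,H-1\}$.

**Theorem 5 (One hidden assessment).**

*(a) Set $p_H=\lambda^\star$, $p_t=(1-1/n)\gamma^t$ for $t\in\mathcal T$, and $p_t=0$ otherwise. The unique symmetric equilibrium follows the team path.*

*(b) Every linear schedule whose symmetric equilibrium follows that path has $p_t\ge(1-1/n)\gamma^t$ for all $t\in\mathcal T$.*

*(c) Under any linear schedule, the symmetric equilibrium has $J_\Sigma\le1+\frac{n\beta}{n-\beta}\sum_{t<H}p_t$.*

Appendix B.7 gives the proof.

The price $(1-1/n)\gamma^t$ returns to a harvester the share of a spared unit that its competitors would take. One measurement per episode therefore suffices. By part (c), the charge $\Lambda$ must grow linearly with the harvest to be protected.

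## 5 Consequences for the Benchmark Fishery

### 5.1 Every tested budget can be met through collapse

The table evaluates (2), (4), and (3) at the six budgets tested by Tupayachi et al., for equilibria with $C=\varepsilon$. Equilibrium harvest is at most $1$ in the symmetric case and at most $1.43$ in the monotone case.

| Budget $\varepsilon$ | Lowest stock, symmetric (at most) | Lowest stock, monotone (at most) | Feasible team harvest (at least) |
|---|---|---|---|
| 0.01 | $1.5\times10^{-5}$ | $9.9\times10^{-4}$ | 3.05 |
| 0.05 | $2.8\times10^{-6}$ | $3.6\times10^{-4}$ | 3.34 |
| 0.1 | $1.4\times10^{-6}$ | $2.3\times10^{-4}$ | 3.47 |
| 0.3 | $3.4\times10^{-7}$ | $9.6\times10^{-5}$ | 3.69 |
| 0.4 | $2.2\times10^{-7}$ | $7.3\times10^{-5}$ | 3.77 |
| 0.6 | $9.8\times10^{-8}$ | $4.4\times10^{-5}$ | 3.82 |

At $\varepsilon=0.1$, the symmetric equilibrium keeps the stock below 1% of carrying capacity on dates $1$ through $34$, and ends at 90%.

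### 5.2 Scope and limits

The results concern exact equilibria with rewards linear in catch, apart from the inequity term of the perturbed fishery. The PPO experiments of Tupayachi et al. use a dense shaped penalty, and we make no claim about those learners. We also do not treat harvester-specific prices, or asymmetric subgame-perfect equilibria of the deterministic game outside the monotone class.

Some refinement or perturbation is necessary, because the deterministic game has good Nash equilibria supported by threats. Take $n=2$ and $H\ge L\ge2$. Let both harvesters split the half-stock plan equally when the stock is at its planned level, and take $x_t/2$ otherwise. A first deviation on a date $t\le H-2$ makes $x_{t+1}$ unplanned and smaller than $1$. All later stocks are then below $f(1/2)$ and remain unplanned. The deviator pays at least $\lambda(f^L(1/2)-f(1/2))$ more in charges. On date $H-1$, each unit caught costs at least $\lambda(1-r)$. The profile is therefore a Nash equilibrium for all large $\lambda$.

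## 6 Conclusion

A shared terminal price can enforce a depletion budget exactly while the symmetric equilibrium follows the lowest stock path that the budget permits. The terminal record is then identical to that of an optimal team. Feasibility and equilibrium certificates for this game cannot yield a stock floor independent of the horizon, or a fixed fraction of the team harvest as the effective horizon grows. The timing of measurement determines what can be recovered in symmetric equilibrium. Each announced assessment secures at most one fishing date, and a single hidden assessment can secure the team optimum.

**Reproducibility statement.** No simulations are used. The table entries are rounded evaluations of (2)–(4).

**AI-use statement.** This paper, including its proofs, was written by an AI model.

## A Properties of the priced fishery

The map $f$ is an increasing, strictly concave bijection of $[0,1]$. It satisfies $f(y)\ge y$ and $1-r\le f'\le1+r$. We write $a\wedge b=\min\{a,b\}$.

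**Lemma 1 (Regrowth).** *If $f^j(y)=z<1$, then $\frac{y}{1-y}\le\frac{z}{1-z}(1+r)^{-j}$.*

*Proof.* We have $1-f(y)=(1-y)(1-ry)$. For $y<1$ this gives

$$\frac{f(y)}{1-f(y)}=\frac{y}{1-y}\left(1+\frac{r}{1-ry}\right)\ge(1+r)\frac{y}{1-y}.$$

Apply this inequality $j$ times. ∎

For a concave schedule, set $P_0=0$ and $V_H=P_H$. For $t=H-1,\dots,0$, define

$$U_t(y)=\mathbb E[V_{t+1}(x_{t+1})\mid y_t=y],\qquad g_t(y)=U_t(y)-\gamma^ty,\qquad \theta_t=\arg\max_{[0,1]}g_t,$$

$$h_t^*(x)=\frac{[x-\theta_t]_+}{n},\qquad V_t(x)=P_t(x)+U_t(x\wedge\theta_t)+\gamma^th_t^*(x). \tag{6}$$

Thus $V_t$ is each harvester's value when everyone follows the threshold rule $h^*$. The next lemma covers the perturbed dynamics and the deterministic dynamics, for which $r_-=r_+=r$ and $\xi=0$.

**Lemma 2 (Thresholds and unraveling).**

*(a) The functions $U_t$ and $V_t$ are Lipschitz, concave, and nondecreasing, and $U_t$ is constant on any interval on which it is affine. The maximizer $\theta_t$ is unique. The function $g_t$ strictly increases before $\theta_t$ and strictly decreases after it.*

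*(b) If $t+1<H$ and date $t+1$ is not assessed, then $f_{r_-}(\theta_t)\le\theta_{t+1}$.*

*Proof.* (a) Suppose that $V=V_{t+1}$ is Lipschitz, concave, and nondecreasing. Then so is each $V\circ f_r$, and so is

$$U_t=(1-\xi)\,\mathbb E_r[V\circ f_r]+\xi\int_0^1V.$$

There is a point $c\in[0,1]$ such that $V$ strictly increases on $[0,c]$ and is constant on $[c,1]$. Hence $V\circ f_r$ is strictly concave up to $f_r^{-1}(c)$ and constant afterward. If $U_t$ is affine on an interval, then almost every concave function $V\circ f_r$ is affine there, and therefore constant there. So $U_t$ is constant there.

It follows that the concave function $g_t$ is constant on no interval, which proves the claims about $\theta_t$. Finally, $V_t-P_t$ is concave with slope at least $\gamma^t$ before $\theta_t$, and has slope $\gamma^t/n$ after it. Hence $V_t$ has the required properties.

(b) Let $a=f_{r_-}^{-1}(\theta_{t+1})$. For $y\ge a$ and every possible $r$, we have $f_r(y)\ge\theta_{t+1}$. Above $\theta_{t+1}$, the function $V_{t+1}$ has slope $\gamma^{t+1}/n$. On $[a,1]$, the slope of $U_t$ is therefore at most $\gamma^{t+1}(1+r_+)/n<\gamma^t$. Thus $\theta_t\le a$. ∎

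**Lemma 3 (Unique symmetric equilibrium).** *In the deterministic fishery with a concave schedule, $h^*$ is the unique symmetric equilibrium.*

*Proof.* We use backward induction. Suppose that everyone follows $h^*$ after date $t$, whatever the history. Let the current stock be $x$, and let $S$ be the total catch of a harvester's opponents. Apart from sunk terms, a catch $h$ pays

$$\gamma^th+U_t(x-S-h)=\gamma^t(x-S)+g_t(x-S-h). \tag{7}$$

The rule $h^*$ produces the escapement $x\wedge\theta_t$, which maximizes $g_t$ on $[0,x]$. No one-date deviation is profitable, so $h^*$ is subgame perfect.

For uniqueness, allow $S$ to be random. The expectation of (7) is concave in $h$. Suppose it had two maximizers $h<h'$. It would be constant between them, so $U_t$ would almost surely be affine on $[x-S-h',x-S-h]$. By Lemma 2(a), $U_t$ would be constant there. The expected payoff would then have slope $\gamma^t>0$, a contradiction.

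Best responses are therefore unique, so a symmetric equilibrium prescribes a common pure catch $h$. Let $y=x-nh$. If $y>\theta_t$, then $h<x/n$ and a slightly larger catch is profitable. If $y<x\wedge\theta_t$, then $h>0$ and a slightly smaller catch is profitable. Hence $y=x\wedge\theta_t$. ∎

## B Complete proofs

### B.1 Full proof of Theorem 1

Lemma 3 gives existence and uniqueness. On the equilibrium path $y_t\le\theta_t$. For $t+1<H$, Lemma 2(b) gives $x_{t+1}\le\theta_{t+1}$, so nobody fishes on date $t+1$. Thus $x_H=f^{H-t}(y_t)$, and Lemma 1 gives (2). This proves (a).

For (b), put $F_t=f^{H-t}$. Let $\phi_t$ be the unique maximizer of the concave function $\lambda F_t(y)-\gamma^ty$ on $[0,1]$, and let $z_t=F_t(\phi_t)$. We show that both the game and the team end at the stock $\min_{t<H}z_t$.

*The game.* Set $a_{H-1}=1$, and $a_t=f^{-1}(\theta_{t+1})$ for $t<H-1$. Lemma 2(b) gives $\theta_t\le a_t$. From an escapement at most $a_t$, nobody fishes again. Therefore

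$$U_t=\lambda F_t\ \text{ on }[0,a_t],\qquad \theta_t=\phi_t\wedge a_t. \tag{8}$$

It follows that $F_{H-1}(\theta_{H-1})=z_{H-1}$, and that $F_t(\theta_t)=z_t\wedge F_{t+1}(\theta_{t+1})$ for $t<H-1$. Since $y_0=\theta_0$,

$$1-C(\lambda)=\min_{t<H}z_t. \tag{9}$$

*The team.* The dynamics are deterministic and the set of paths is compact. An optimal policy therefore follows an optimal path almost surely. Fix such a path, with terminal stock $z$.

If the path has no catch, then $z=1\ge\min_tz_t$. Otherwise let $\tau$ be its last fishing date. The escapement $y_\tau<x_\tau$ maximizes $\lambda F_\tau(y)-\gamma^\tau y$ on $[0,x_\tau]$, so it equals $\phi_\tau$. Hence $z=z_\tau\ge\min_tz_t$.

The reverse inequality is trivial if $z=0$, so assume $z>0$. All escapements are then positive. The team can slightly raise its catch on date $t$ while holding its other catches fixed. It can also lower that catch if it is positive. Optimality gives

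$$\mu_t:=\lambda\prod_{s=t}^{H-1}f'(y_s)\ \ge\ \gamma^t,\qquad\text{with equality on fishing dates.} \tag{10}$$

Let $v_s=F_s^{-1}(z)$. Then $v_s\le y_s$, and $f'$ is positive and decreasing. Consequently

$$\lambda F_t'(v_t)=\lambda\prod_{s=t}^{H-1}f'(v_s)\ge\mu_t\ge\gamma^t.$$

By concavity $v_t\le\phi_t$, so $z\le z_t$ for every $t$. ∎

### B.2 Full proof of Corollary 1

The number $z_t$ maximizes $\lambda z-\gamma^tF_t^{-1}(z)$ over $[0,1]$. Since $F_t'>0$ and $F_t''<0$ on $[0,1]$, the function $F_t^{-1}$ is smooth, increasing, and strongly convex. Hence $z_t$ is nondecreasing and Lipschitz in $\lambda$. It equals $0$ at $\lambda=0$ and equals $1$ for large $\lambda$.

By (9), $C(\lambda)$ is nonincreasing and Lipschitz, and runs from $1$ to $0$. Let $1/\eta_0$ be a Lipschitz constant, and let $\lambda^\star$ be the least price with $C(\lambda^\star)=\varepsilon$.

For $\eta\le\eta_0$, the continuous map $\lambda\mapsto\lambda+\eta(C(\lambda)-\varepsilon)$ is nondecreasing. It fixes $\lambda^\star$ and exceeds the identity on $[0,\lambda^\star)$. Thus $\lambda_k\uparrow\lambda^\star$, and $u_k:=C(\lambda_k)-\varepsilon\ge0$ for all $k$. Theorem 1(a) gives the bounds for every episode. Summing (1) gives $M^{-1}\sum_{k<M}u_k\le\lambda^\star/(\eta M)\to0$.

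For deviations we follow the argument of Tupayachi et al. Let a deviation sequence have budget excesses $u_k'\in[-1,1]$ with $\sum_ku_k'\le0$. Each $\pi^k$ is a Nash equilibrium at $\lambda_k$, so the average gain is at most

$$\frac1M\sum_{k<M}\lambda_k(u_k'-u_k)\le\frac1M\sum_{k<M}(\lambda_k-\lambda^\star)u_k'\le\frac1M\sum_{k<M}(\lambda^\star-\lambda_k)\longrightarrow0.$$

With $\lambda_k=\lambda^\star$ throughout, both errors are zero. ∎

### B.3 Full proof of Theorem 2

Fix a monotone equilibrium, with catch functions $h_{i,t}(x)$ and escapement function $\hat y_t(x)$. These three nondecreasing functions sum to $x$, so they are continuous. Let $W_t(x)$ be the sum of the two continuation values, each including the terminal payment $\lambda x_H$. It is continuous as well.

Keep $\theta_t$, $a_t$, and $g_t$ from the symmetric solution. Put $b=\max\{\beta,1\}$ and $w=1/(2-b)$. Since $b<4/3$,

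$$w\ge1,\qquad 1\le bw<2,\qquad \frac{1+bw}{2}=w.$$

We prove three claims by backward induction.

- (i) $\hat y_t(x)\ge x\wedge\theta_t$ for every $x$.
- (ii) If $\hat y_t(x)>\theta_t$, then $t<H-1$ and some harvester catches $x/2$.
- (iii) $W_t(x')-W_t(x)\le w\gamma^t(x'-x)$ whenever $x'\ge x\ge\theta_t$.

By (i) at later dates and Lemma 2(b), nobody fishes again after an escapement in $[0,a_t]$. By (8), each harvester's payoff on that interval is given by (7).

If $\hat y_t(x)<x\wedge\theta_t$, some harvester has a positive catch and gains by reducing it. This proves (i). If $\hat y_t(x)\in(\theta_t,a_t]$, the escapement is positive, so some harvester is below capacity and gains by catching more. Hence $\hat y_t$ takes no value in $(\theta_t,a_t]$.

*Case 1: $\theta_t<a_t$ or $\theta_t=1$.* We have $\hat y_t(\theta_t)=\theta_t$. Continuity forces $\hat y_t(x)=\theta_t$ for all $x\ge\theta_t$. Claim (ii) is then vacuous, and $W_t$ has slope $\gamma^t$ above $\theta_t$, which gives (iii). This case includes $t=H-1$.

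*Case 2: $\theta_t=a_t<1$.* Claim (iii) at date $t+1$ gives

$$W_{t+1}(f(y'))-W_{t+1}(f(y))\le bw\gamma^t(y'-y)\qquad(y'\ge y\ge\theta_t). \tag{11}$$

Suppose that $\hat y_t(x)>\theta_t$ and both harvesters are below capacity. Either could catch the same small extra amount $d$, keeping the escapement above $\theta_t$. The two deviations lead to the same next stock. Each harvester must therefore lose at least $\gamma^td$ in continuation value at that stock. Adding these losses and using (11) gives $2\le bw$, a contradiction. This proves (ii).

For (iii), the set of $x\ge\theta_t$ with $\hat y_t(x)=\theta_t$ is an interval $[\theta_t,c]$. On it, $W_t$ has slope $\gamma^t$. For $x>c$, claim (ii) gives $\hat y_t(x)=x/2-\min_ih_{i,t}(x)$. Between two stocks above $c$, monotonicity thus gives $0\le\Delta\hat y_t\le\Delta x/2$. By (11),

$$\Delta W_t\le\gamma^t(\Delta x-\Delta\hat y_t)+bw\gamma^t\Delta\hat y_t\le\gamma^t\,\frac{1+bw}{2}\,\Delta x=w\gamma^t\Delta x.$$

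Continuity at $c$ completes the induction.

On the equilibrium path, let $\tau$ be the first date with $y_\tau\le\theta_\tau$. It exists by (ii). By (i) and Lemma 2(b), nobody fishes after $\tau$. Before $\tau$, claim (ii) gives $y_t\le x_t/2$. With $\rho=(1+r)/2$, we obtain $x_t\le\rho^t$ for $t\le\tau$. The undiscounted catch is

$$1-y_\tau+\sum_{t<\tau}(f(y_t)-y_t)\le1+\frac r2\sum_{t\ge0}\rho^t=\frac1{1-r}.$$

Let $A$ be the bracketed quantity in (4), and let $\nu=\log_2(1+r)\in(0,1)$. We have $y_\tau\le\rho^\tau$, and Lemma 1 gives $y_\tau\le A(1+r)^\tau$. Taking a weighted geometric mean,

$$y_\tau\le\rho^{\tau\nu}\left[A(1+r)^\tau\right]^{1-\nu}=A^{1-\nu}.\qquad∎$$

### B.4 Full proof of Theorem 3

We first show that a partial change of catch cannot lead to histories that had probability zero.

**Lemma 4 (Absolute continuity).** *Fix a strategy profile in the perturbed fishery, a date $t$, a measurable rule $d(x)\in[0,x/n]$, and $s\in[0,1)$. Let harvester $i$ replace $\sigma_{i,t}$ by $(1-s)\sigma_{i,t}+s\,d(x_t)$, with all other maps unchanged. The new law of $(\omega,x_0,\dots,x_H)$ is absolutely continuous with respect to the old one.*

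*Proof.* Let $Q_y$ be the law of the next stock after escapement $y$. Given $(\omega,x_0,\dots,x_u)$, the conditional law of $x_{u+1}$ is unchanged unless $u=t$. On date $t$ it changes from $Q_y$ to $Q_{y'}$, where $y'=(1-s)y+s\tilde y$ for some $\tilde y\in[0,1]$.

If $y'\in\{0,1\}$, then $y=y'$ because $s<1$. Otherwise $Q_{y'}$ has a density, while $Q_y$ dominates $\xi$ times Lebesgue measure. In both cases $Q_{y'}\ll Q_y$, and the claim follows by Fubini's theorem. ∎

*A concave potential.* Use (6) with the perturbed dynamics. On the box $[0,x/n]^n$, define

$$\Phi_{t,x}(h)=\gamma^t\sum_jh_j+U_t\Big(x-\sum_jh_j\Big)-\gamma^t\kappa\sum_j(h_j-\bar h)^2.$$

This function is concave. Its first two terms are maximized exactly when the escapement is $x\wedge\theta_t$. Its last term is maximized exactly when the catches are equal. Its unique maximizer is therefore $h_t^*(x)\mathbf 1$.

It is also continuously differentiable. Indeed, $V_{t+1}$ is Lipschitz and has at most countably many kinks, and $f_r(y)$ has no atoms for $0<y<1$. Dominated convergence shows that $U_t$ is differentiable on $(0,1)$. A concave Lipschitz function with this property is $C^1$ on $[0,1]$.

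If everyone follows $h^*$ after date $t$, a unilateral change on date $t$ alters the deviator's payoff by exactly the change in $\Phi_{t,x}$. Hence no one-date deviation from $h^*$ is profitable at any stock, and $h^*$ is a Nash equilibrium.

*Uniqueness.* Take any Nash equilibrium. Assume inductively that $h_{j,u}=h_u^*(x_u)$ almost surely for all $j$ and all $u>t$.

Harvester $i$ may replace its later maps by $h^*$ without changing the law of play. Let it do so, and let it also make the deviation of Lemma 4 with $d=h_t^*$. This strategy is available in both strategy classes of the theorem. By Lemma 4, everyone still follows $h^*$ after date $t$ almost surely. The gain is therefore the expected change in $\Phi_{t,x_t}$, and it cannot be positive.

Write $h$ for the equilibrium catch vector on date $t$. Dividing by $s$ and letting $s\downarrow0$ gives, by bounded convergence,

$$\mathbb E\big[\partial_i\Phi_{t,x_t}(h)\,(h_t^*(x_t)-h_i)\big]\le0.$$

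Summing over $i$ and using concavity,

$$0\ge\mathbb E\big[\nabla\Phi_{t,x_t}(h)\cdot(h_t^*(x_t)\mathbf 1-h)\big]\ge\mathbb E\big[\Phi_{t,x_t}(h_t^*(x_t)\mathbf 1)-\Phi_{t,x_t}(h)\big].$$

The last integrand is nonnegative and vanishes only at the maximizer. Thus $h=h_t^*(x_t)\mathbf 1$ almost surely, which completes the induction.

*The bounds.* Under $h^*$ we always have $y_t\le\theta_t$. Let $t+1<H$, and suppose that no shock occurs between dates $t$ and $t+1$. Applying Lemma 2(b) twice, the total catch on date $t+1$ is at most

$$f_{r_+}(\theta_t)-f_{r_-}(\theta_t)=\frac{r_+-r_-}{r_-}\big(f_{r_-}(\theta_t)-\theta_t\big)\le\frac{r_+-r_-}{r_-}(\theta_{t+1}-\theta_t).$$

These nonnegative bounds sum to at most $(r_+-r_-)/r_-$. Date $0$ contributes at most $1$, and each shock contributes at most $1$. This proves the harvest bound.

Without shocks, Lemma 2(b) gives $y_{t+1}=x_{t+1}\wedge\theta_{t+1}\ge f_{r_-}(y_t)$. Hence $x_H\ge f_{r_-}^H(y_0)$, where $y_0=\theta_0$ is deterministic. A shock occurs during the episode with probability at most $H\xi$. Therefore $1-f_{r_-}^H(y_0)\ge C-H\xi$, and Lemma 1 gives the stock bound. ∎

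### B.5 Full proof of Corollary 2

We first show that harvester $1$ has a deviation sequence with average depletion strictly below $\varepsilon$. Suppose not. Its strategy then minimizes depletion in every epoch, and by symmetry so does every harvester's.

Fix an epoch, and assume inductively that almost surely nobody fishes after date $t$. By Lemma 4, this remains true if one harvester halves its catch on date $t$. Under abstention, expected terminal stock is strictly increasing in $y_t$. That catch must therefore be zero almost surely. By induction nobody ever fishes, so every epoch has $C\le H\xi<\varepsilon$. This is a contradiction.

The pairs of average depletion and average reward available to harvester $1$ form a convex set, because it can choose between strategies with a private coin. We have just verified Slater's condition for this set. There is thus a multiplier $\lambda\ge0$ such that its equilibrium sequence maximizes the average of $J_1-\lambda C$. Moreover, either $\lambda=0$ or the average depletion equals $\varepsilon$.

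This objective separates across epochs. By symmetry, every epoch is a Nash equilibrium at the same price $\lambda$. Theorem 3 shows that all epochs have the same law and satisfy (5). If $\lambda>0$, each has $C=\varepsilon$. If $\lambda=0$, then $\theta_{H-1}=0$, and Lemma 2(b) gives $y_0=0$. ∎

### B.6 Full proof of Theorem 4

(a) Set $P_0=0$ and $V_H=P_H$. Given a bounded upper semicontinuous $V_{t+1}$, let $g_t(y)=V_{t+1}(f(y))-\gamma^ty$. Let $\hat y_t(x)$ be the largest maximizer of $g_t$ on $[0,x]$, and let $G_t(x)$ be the maximum. Each harvester catches $(x-\hat y_t(x))/n$. Its value is

$$V_t(x)=P_t(x)+G_t(x)+\gamma^t\Big[\frac xn+\Big(1-\frac1n\Big)\hat y_t(x)\Big]. \tag{12}$$

To continue the recursion, we check that $V_t$ is upper semicontinuous. Both $\hat y_t$ and $G_t$ are nondecreasing, so it suffices to show that they are right-continuous. Let $x^j\downarrow x$. If $\hat y_t(x^j)\le x$ for some $j$, both functions are constant on $[x,x^j]$. Otherwise $\hat y_t(x^j)\to x$, and upper semicontinuity gives $g_t(x)\ge\lim_jG_t(x^j)\ge G_t(x)$. Then $\hat y_t(x)=x$ and $G_t(x^j)\to G_t(x)$, as required.

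By (7), no one-date deviation is profitable. The profile is therefore a pure symmetric equilibrium.

Suppose that its path has a positive catch on an unassessed date $t+1$, so that $y_{t+1}<x_{t+1}=f(y_t)$. The stocks $x_{t+1}$ and $y_{t+1}$ both lead to the escapement $y_{t+1}$. By (12),

$$V_{t+1}(x_{t+1})-V_{t+1}(y_{t+1})=\gamma^{t+1}(x_{t+1}-y_{t+1})/n.$$

With $v=f^{-1}(y_{t+1})<y_t$, this gives

$$g_t(y_t)-g_t(v)\le\gamma^t(\beta/n-1)(y_t-v)<0.$$

This contradicts the choice of $y_t$.

(b) Let $(x_t^\circ,y_t^\circ)$ be a path attaining $Y_m(\varepsilon)$, and let $\mathcal D$ be its set of fishing dates in $\{1,\dots,H-1\}$. Set

$$P_t(x)=(1-r)^{-H}\,(x\wedge x_t^\circ)\quad\text{for }t\in\mathcal D\cup\{H\},\qquad P_t=0\quad\text{otherwise}.$$

This schedule is concave. We claim that, for $t\ge1$, the function $V_t$ of (6) has slope at least $(1-r)^{-t}$ below $x_t^\circ$ and at most $\gamma^t/n$ above it. The claim holds at $t=H$.

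Suppose it holds at $t+1$. Then $U_t$ has slope at least $(1-r)^{-t}\ge\gamma^t$ below $y_t^\circ$, and at most $\gamma^t\beta/n<\gamma^t$ above it. Hence $\theta_t=y_t^\circ$. If $t\ge1$ and $t\notin\mathcal D$, then $x_t^\circ=\theta_t$, and the claim at $t$ follows from (6). If $t\in\mathcal D$, then $P_t$ supplies the required slope below $x_t^\circ$, and the slope above $x_t^\circ\ge\theta_t$ is $\gamma^t/n$.

Thus $\theta_t=y_t^\circ$ on every date. By Lemma 3, the unique symmetric equilibrium follows the chosen path. ∎

### B.7 Full proof of Theorem 5

Write $(x_t^\star,y_t^\star)$ for the team path. Its terminal stock is $1-\varepsilon>0$, so it satisfies (10). Let $D^-$ denote the left derivative.

(a) We show by backward induction that $D^-U_t(y_t^\star)=\mu_t$. This holds at $t=H-1$. Suppose it holds at $t$.

If $t$ is a fishing date, then $\mu_t=\gamma^t$, so concavity gives $\theta_t=y_t^\star<x_t^\star$. For $t\ge1$ we obtain $D^-V_t(x_t^\star)=p_t+\gamma^t/n=\mu_t$.

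If $t$ is not a fishing date, then $\mu_t\ge\gamma^t$ gives $\theta_t\ge y_t^\star=x_t^\star$. Since $P_t=0$, again $D^-V_t(x_t^\star)=\mu_t$.

For $t\ge1$, the chain rule now gives $D^-U_{t-1}(y_{t-1}^\star)=f'(y_{t-1}^\star)\mu_t=\mu_{t-1}$, which completes the induction. In both cases $x_t^\star\wedge\theta_t=y_t^\star$. By Lemma 3, the equilibrium follows the team path.

(c) Suppose that the symmetric equilibrium of a linear schedule fishes on a date $t\ge1$. Then $x_t>\theta_t$ and $0<y_{t-1}\le\theta_{t-1}$. Therefore

$$\gamma^{t-1}\le D^-U_{t-1}(y_{t-1})=f'(y_{t-1})\,(p_t+\gamma^t/n),$$

which rearranges to

$$p_t\ge\gamma^t\left(\frac1{\gamma f'(y_{t-1})}-\frac1n\right). \tag{13}$$

Since $\gamma f'\le\beta$, we get $\gamma^t\le\frac{n\beta}{n-\beta}\,p_t$. The catch on each date is at most $1$, so summing over fishing dates proves (c).

(b) By (13), it suffices to show that $\gamma f'(y_s^\star)\le1$ for every $s\le H-2$. We use forward induction. If $s$ is a fishing date, (10) gives

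$$\gamma^s=\mu_s=f'(y_s^\star)\mu_{s+1}\ge f'(y_s^\star)\gamma^{s+1},$$

as required. Otherwise, either $s=0$ and $y_0^\star=1$, or $y_s^\star=f(y_{s-1}^\star)\ge y_{s-1}^\star$. In the first case $f'(1)<1$. In the second, the bound carries over from $s-1$ because $f'$ is decreasing. ∎
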